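# Local Eigenvalue Statistics at a Critical Atom of Large Random Matrices of the Marčenko–Pastur Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_n=B_n+n^{-1}X_n^*A_nX_n$, where $A_n$ is real diagonal, $B_n$ is Hermitian, both have convergent spectral measures, and $X_n$ is a $p\times n$ matrix of standardized i.i.d. real or complex entries, with $p$ proportional to $n$. Suppose that $B_n$ has an eigenvalue $b$ whose multiplicity differs from the rank of $A_n$ by a fixed integer, and that the nonzero eigenvalues of $A_n$ and $B_n-b$ stay away from zero. The eigenvectors of $B_n$ are arbitrary. We show that the limiting density has at $b$ either a one-sided singularity of order $|x-b|^{-1/2}$ or a two-sided one of order $|x-b|^{-1/3}$. If $t^3\,\mathbb P(|X_{11}|>t)\to0$ and one explicit parameter converges, the rescaled eigenvalues near $b$ converge to the reciprocal eigenvalues of a random Hilbert–Schmidt operator. The limits interpolate between the Bessel process, on the scale $n^{-2}$, and a two-sided process, on the scale $n^{-3/2}$. The tail condition is sharp: for every entry law that violates it, the conclusion fails for $A_n=I$ and some $B_n$ with two distinct eigenvalues.

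**Keywords**: Random Matrix Theory, Marčenko–Pastur distribution, hard edge, universality.

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), and let $p/n\to\gamma\in(0,\infty)$. The entries of the $p\times n$ matrix $X_n$ are independent copies of a fixed $\mathbb F$-valued variable $X_{11}$. This variable is *standardized*: $\mathbb EX_{11}=0$, $\mathbb E|X_{11}|^2=1$, and $\mathbb EX_{11}^2=0$ if $\beta=2$. We study
$$W_n=B_n+n^{-1}X_n^*A_nX_n$$
under the following conditions.

- **C1** $A_n$ is a deterministic real diagonal matrix whose spectral measure converges weakly to a probability measure $\mathcal A\ne\delta_0$.
- **C2** $B_n$ is a deterministic Hermitian matrix over $\mathbb F$ whose spectral measure converges weakly to a probability measure $\mathcal B$.

By Marčenko and Pastur (1967) and Silverstein and Bai (1995), the spectral measure of $W_n$ converges to a law $F$. For $z\in\mathbb C^+$, its Stieltjes transform $m(z)$ is the only solution in $\mathbb C^+$ of
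$$m=m_{\mathcal B}\Big(z-\gamma\int\frac{u\,d\mathcal A(u)}{1+um}\Big),\qquad m_{\mathcal B}(h)=\int\frac{d\mathcal B(\tau)}{\tau-h}.\tag{1.1}$$

Li (2024) analyzed the density, support and atoms of $F$. With $\rho=\gamma(1-\mathcal A(\{0\}))$, that paper shows that $F(\{b\})=(\mathcal B(\{b\})-\rho)_+$. We call $b$ a *critical atom* if $\mathcal B(\{b\})=\rho$. The treatment of boundary points in Li (2024) sets this case aside, although it occurs in Figure 1 there. We ask how the eigenvalues of $W_n$ are arranged near a critical atom, and whether the answer depends on the entry law or on the eigenvectors of $B_n$. We assume:

- **C3** The nonzero eigenvalues of $A_n$ and of $B_n-b$ have modulus at least $c_0>0$.
- **C4** With $r=\operatorname{rank}A_n$ and $k=\dim\ker(B_n-b)$, the integer $a=r-k$ does not depend on $n$.

These conditions imply that $r/n\to\rho$ and that $b$ is a critical atom.

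The simplest instance is the hard edge of a nearly square sample covariance matrix, where $B_n=0$ and $A_n=I$. The Gaussian case is treated by Edelman (1988), Forrester (1993), and Ramírez and Rider (2009). Tao and Vu (2010) proved universality for entries with a sufficiently high moment. Hachem, Hardy and Najim (2016) treated positive $A_n$ with complex Gaussian entries.

Two-sided singularities are known in exactly solvable models. Deschout and Kuijlaars (2012) found a critical kernel for Angelesco ensembles on touching intervals. Forrester, Ipsen and Liu (2018) and Kieburg (2019) studied the origin for Hermitian products of invariant matrices. At the level of densities, Moreillon (2022) obtained the exponents $-1/2$ and $-1/3$ at isolated critical atoms of free convolution powers.

For the largest eigenvalue, universality is equivalent to $t^4\mathbb P(|X_{11}|>t)\to0$; see Lee and Yin (2014) and Ding and Yang (2018). Bao, Lee and Xu (2023) studied heavier tails at the lower soft edge.

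The present work determines the local statistics under C1–C4 for arbitrary eigenvectors of $B_n$, in both symmetry classes. We show that they are universal throughout this class of models if and only if
$$\lim_{t\to\infty}t^3\,\mathbb P(|X_{11}|>t)=0.\tag{T}$$
We do not claim that (T) is necessary for each individual sequence $(A_n,B_n)$. We know of no earlier result on these statistics when $B_n$ is general and the entries are not Gaussian.

The main difficulty is that the restrictions of $X_n$ to $\ker(B_n-b)$ and to its orthogonal complement are dependent, and neither need have independent entries. We add the rows of $X_n$ one at a time and follow the pseudoinverse. Its trace and Hilbert–Schmidt norm, suitably weighted, remain nearly deterministic until only a few rows are left. Exposing rows in this way goes back to Girko's method of perpendiculars (see Nguyen and Vu, 2014). The idea of applying a central limit theorem to the last few rows is due to Tao and Vu (2010).

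Section 2 defines the limiting objects and gives an algebraic identity. Section 3 describes the density near $b$. Section 4 proves the limit theorem for the eigenvalues, and Section 5 proves the necessity of (T). The appendices contain technical lemmas and a computation of the kernel for $\beta=2$.

## 2 Preliminary results

We write $S^+$ for the Moore–Penrose inverse, $\|S\|$ and $\|S\|_2$ for the operator and Hilbert–Schmidt norms, and $\operatorname{neg}(S)$ for the number of negative eigenvalues. The standard basis is $(e_i)$, and $|S|_{\rm d}=(\sum_i|S_{ii}|^2)^{1/2}$. Constants $c,C>0$ may depend on $c_0,\gamma,\mathcal A,\mathcal B$ and the entry law.

For a self-adjoint Hilbert–Schmidt operator $S$, let $\operatorname{sp}(S)\in\ell^2\oplus\ell^2$ list its positive and its negative eigenvalues. Each list is ordered by decreasing modulus and padded with zeros. By the Hoffman–Wielandt inequality, $\operatorname{sp}$ is 1-Lipschitz.

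Define
$$\theta_n=\frac{\operatorname{tr}A_n^+}{r}+\frac{\operatorname{tr}(B_n-b)^+}{n},\qquad
\sigma_n^2=\frac{\|A_n^+\|_2^2}{r}-\Big(\frac{\operatorname{tr}A_n^+}{r}\Big)^2+\frac{r}{n^2}\|(B_n-b)^+\|_2^2 .$$
Put $a_j=\frac\gamma\rho\int_{u\neq0}u^{-j}d\mathcal A(u)$ and $b_j=\int_{\tau\ne b}(\tau-b)^{-j}d\mathcal B(\tau)$. By C1–C4,
$$\theta_n\to\theta=a_1+b_1,\qquad \sigma_n^2\to\sigma^2=a_2-a_1^2+\rho b_2 .$$
If $\sigma=0$, then $\mathcal B=\delta_b$ and the nonzero part of $\mathcal A$ is a single atom, so $\theta\neq0$. Hence the scale
$$\ell_n=n\sqrt{r^2\theta_n^2+r\sigma_n^2}$$
satisfies $\ell_n\ge cn^{3/2}$ for large $n$. Our last condition is:

- **C5** $(nr\theta_n/\ell_n,\;n\sqrt r\,\sigma_n/\ell_n)\to(s,v)$.

Here $s^2+v^2=1$ and $v\ge0$. Condition C5 always holds along a subsequence. If $\theta\ne0$, it holds with $(s,v)=(\operatorname{sgn}\theta,0)$. Two examples illustrate the possibilities.

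(i) In Figure 1 of Li (2024), the atom $b=-3$ is critical, with $\rho=0.4$ and $\theta=0.65$.

(ii) Let $p=n/2$, $A_n=I$ and $B_n=\frac12P$, where $P$ is any orthogonal projection of rank $p$. At $b=\frac12$ we have $\theta_n=0$, $\sigma_n=1$ and $(s,v)=(0,1)$.

We now construct the limit. Let $\lambda_1<\lambda_2<\cdots$ be the nonzero squared singular values of an $L\times(L-a)$ standardized Gaussian matrix. By Ramírez and Rider (2009), $(L\lambda_j)_{j\ge1}$ converges in finite-dimensional distributions, as $L\to\infty$, to the Bessel process $0<\xi_1<\xi_2<\cdots$ with parameters $\beta$ and $|a|$. With $a_+=\max(a,0)$, put
$$\Lambda_L=I_{a_+}\oplus\operatorname{diag}\big((L\lambda_j)^{-1}\big),\qquad\Lambda=I_{a_+}\oplus\operatorname{diag}(\xi_j^{-1}).$$

**Lemma 2.1.** *$\Lambda$ is almost surely of trace class, and $\Lambda_L\to\Lambda$ in law in the trace norm.*

*Proof.* Delete $q\ge2$ rows or columns from the shorter side of the Gaussian matrix. Interlacing and the formula for the mean of an inverse Wishart matrix give $\mathbb E\sum_{j>q}(L\lambda_j)^{-1}\le1/(q-1)$. Combine this with the finite-dimensional convergence. ∎

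Let $G$ be an infinite GOE or GUE matrix, independent of $\Lambda$, with $\mathbb E|G_{12}|^2=1$ and $\mathbb EG_{11}^2=2/\beta$. Set $H=sI+vG$. The operator $\Lambda^{1/2}H\Lambda^{1/2}$ is Hilbert–Schmidt, since its squared norm has conditional mean at most $2(\operatorname{tr}\Lambda)^2$. Its leading $a_+\times a_+$ block $H_0$ is almost surely invertible. Define
$$\mathsf K=\text{the Schur complement of }H_0\text{ in }\Lambda^{1/2}H\Lambda^{1/2}.\tag{2.1}$$
When $a\le0$, this is simply $\Lambda^{1/2}H\Lambda^{1/2}$.

The next identity is the finite-dimensional counterpart of (2.1). Let $Y$ be an $L\times M$ matrix of full rank, and put $a_0=(L-M)_+$. Write $YY^*=U\operatorname{diag}(0_{a_0},\lambda_1,\lambda_2,\dots)U^*$ with $0<\lambda_1\le\lambda_2\le\cdots$, and set
$$\Phi=\Phi(Y)=\operatorname{diag}\big(\sqrt L\,I_{a_0},\lambda_1^{-1/2},\lambda_2^{-1/2},\dots\big)U^*.$$
We choose $U$ measurably and so that it is continuous at almost every $Y$. For instance, one can make the first coordinates of the simple eigenvectors positive and use Gram–Schmidt in the kernel.

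**Lemma 2.2.** *Let $W_0$ be Hermitian, $R=W_0^+$, and let $V$ be an isometry from $\mathbb F^M$ onto $\ker W_0$. Let $X_0$ be $L\times n$, let $D$ be real, diagonal and invertible, and put $W=W_0+X_0^*D^{-1}X_0$. Suppose that $Y=X_0V$ has full rank. On $\mathbb F^L\oplus\operatorname{ran}W_0$, define*
$$\widetilde R=\begin{pmatrix}\Phi(D+X_0RX_0^*)\Phi^*&-\Phi X_0R\\-RX_0^*\Phi^*&R\end{pmatrix},\tag{2.2}$$
*and suppose that its leading $a_0\times a_0$ block $\widetilde R_0$ is invertible. Then $\dim\ker W=(M-L)_+$. The nonzero eigenvalues of $W^+$ are the eigenvalues of the Schur complement of $\widetilde R_0$ in $\widetilde R$, and*
$$\operatorname{neg}(W)=\operatorname{neg}(W_0)+\operatorname{neg}(D)-\operatorname{neg}(\widetilde R_0).$$

*Proof.* Let $Z$ be the restriction of $X_0$ to $\operatorname{ran}W_0$, and put
$$\widetilde W=\begin{pmatrix}\Phi^{-1}&Z\\0&I\end{pmatrix}^{*}\begin{pmatrix}D^{-1}&0\\0&W_0|_{\operatorname{ran}W_0}\end{pmatrix}\begin{pmatrix}\Phi^{-1}&Z\\0&I\end{pmatrix}.$$
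Inverting the three factors gives $\widetilde W^{-1}=\widetilde R$. In a basis of right singular vectors, $Y$ is $\Phi^{-1}$ with its first $a_0$ columns removed and $(M-L)_+$ zero columns added. Thus $W$ is unitarily equivalent to $\widetilde W$ with its first $a_0$ rows and columns removed and a zero block added. The claims follow from block inversion and the additivity of inertia under Schur complements. ∎

For $L=1$ and $X_0=x^*$, this is a classical update formula (Meyer, 1973). Let $P=VV^*$, $d=\|Px\|>0$ and $q=Px/d$. Then $\ker W=\ker W_0\ominus q$, and
$$W^+=R-\frac{qx^*R+Rxq^*}{d}+\frac{D+x^*Rx}{d^2}\,qq^* .\tag{2.3}$$
Since $Rq=0$, the update borders $R$ with one new row and column.

## 3 Density function near a critical atom

**Theorem 3.1.** *Assume C1–C4. In a punctured neighborhood of $b$, the law $F$ has a density $f$ with the following behavior as $x\to0$.*

*(i) If $\theta\ne0$, then $f(b+x)=\pi^{-1}\sqrt{\rho\theta/x}+O(1)$ for $\theta x>0$, and $f(b+x)=0$ for $\theta x<0$.*

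*(ii) If $\theta=0$, then $f(b+x)=\frac{\sqrt3}{2\pi}(\rho\sigma^2/|x|)^{1/3}+O(1)$ for both signs of $x$.*

This is the analogue of the dichotomy in Moreillon (2022, Theorem 2.7). Example (ii) shows that the second case already occurs for a sample covariance matrix plus a multiple of a projection.

*Proof.* Near $b$ we have $m_{\mathcal B}(h)=-\rho/(h-b)+b_1+b_2(h-b)+\cdots$. So $w=-1/m_{\mathcal B}(h)$ has the analytic local inverse
$$h(w)=b+\rho w-\rho b_1w^2+(\rho b_1^2-\rho^2b_2)w^3+O(w^4).$$
By C3, the function $Z(w)=h(w)+\gamma\int_{u\ne0} uw(w-u)^{-1}d\mathcal A(u)$ is analytic near $0$, and
$$Z(w)-b=-\rho\theta w^2-\rho(a_2-b_1^2+\rho b_2)w^3+O(w^4).$$
If $w\in\mathbb C^+$ is small and $Z(w)=z\in\mathbb C^+$, then $-1/w$ solves (1.1), so $m(z)=-1/w$.

We can write $Z-b=-\rho\theta\chi^2$ in case (i), and $Z-b=-\rho\sigma^2\chi^3$ in case (ii). Here $\chi=w+O(w^2)$ has real coefficients, so it locally preserves $\mathbb C^+$. Given $z\in\mathbb C^+$ near $b$, take the root $\chi\in\mathbb C^+$ in case (i), and the root with argument in $(\pi/3,2\pi/3)$ in case (ii). Then $m(z)=-1/\chi+O(1)$. Moreover, $m$ extends continuously to real $z\neq b$ and is real wherever $\chi$ is. Stieltjes inversion completes the proof. ∎

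## 4 Eigenvalues near a critical atom

**Theorem 4.1.** *Assume C1–C5 and (T), and let $\mathsf K$ be given by (2.1).*

*(i) With probability tending to one, $\dim\ker(W_n-b)=\max(-a,0)$.*

*(ii) $\operatorname{sp}\big(\ell_n^{-1}(W_n-b)^+\big)$ converges in law to $\operatorname{sp}(\mathsf K)$. In particular, as $\lambda$ ranges over the eigenvalues of $W_n$ other than $b$, the point process $\{\ell_n(\lambda-b)\}$ converges to the reciprocals of the nonzero eigenvalues of $\mathsf K$, and $\ell_n\min|\lambda-b|$ converges in law to $1/\|\mathsf K\|$.*

*(iii) Jointly with (ii), $\operatorname{neg}(B_n-b)+\operatorname{neg}(A_n)-\operatorname{neg}(W_n-b)$ converges in law to $\operatorname{neg}(H_0)$.*

If $\theta\ne0$, then $\mathsf K=\operatorname{sgn}(\theta)\operatorname{diag}(\xi_j^{-1})$, so the points $\rho\theta n^2(\lambda-b)$ converge to the Bessel process. If $\sqrt n\,\theta_n$ has a finite limit, then $v>0$ and the scale is $n^{-3/2}$. In that case, for $a>0$, the number of eigenvalues below $b$ stays random in the limit. For $a=1$ it takes two values, according to the sign of $s+vG_{11}$.

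For complex entries the limit has an explicit kernel.

**Proposition 4.1.** *If $\beta=2$ and $v>0$, the limiting point process in Theorem 4.1 is determinantal on $\mathbb R\setminus\{0\}$, with kernel*
$$\frac1{(2\pi i)^2}\int_{\Gamma_x}dz\oint_{|w|=2}dw\;\frac{e^{yw-xz}}{z-w}\Big(\frac wz\Big)^{a}\exp\Big(\frac sz+\frac{v^2}{2z^2}-\frac sw-\frac{v^2}{2w^2}\Big).$$
*The contour $\Gamma_x$ runs from $-i$ to $i$ along the imaginary axis and returns along the half of the unit circle on which $x\Re z>0$.*

Kernels of this form are due to Deschout and Kuijlaars (2012). The proposition only identifies our limit, and its proof is in Appendix B. The remainder of this section proves Theorem 4.1.

### 4.1 Adding the rows one at a time

Condition (T) gives $\mathbb E|X_{11}|^{5/2}<\infty$ and
$$\varepsilon_n:=\mathbb E\big[|X_{11}|^2\min(1,|X_{11}|^2/n)\big]=o(n^{-1/2}).\tag{4.1}$$
Discard the rows of $X_n$ that correspond to zeros of $A_n$. Label the other $r$ rows $x_k^*,x_{k-1}^*,\dots,x_{1-a}^*$, and let $u_j$ be the corresponding entries of $A_n$. Put $D_j=n/(\ell_nu_j)$, let $\bar D$ be their average, and set $\alpha_j=D_j-\bar D$.

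Permuting the rows does not change the law of $W_n$. By always choosing the next $\alpha_j$ with sign opposite to the current partial sum, we arrange that
$$\max_j|D_j|+\max_j\Big|\sum_{l>j}\alpha_l\Big|\le Cn^{-1/2}.\tag{4.2}$$

Fix any integer sequence $M=M_n\to\infty$ with $M\le\log n$. For $M\le j\le k$, define
$$W^{(j)}=\ell_n(B_n-b)+\sum_{l>j}D_l^{-1}x_lx_l^*,\qquad R_j=(W^{(j)})^+ .$$
Let $P_k$ be the projection onto $\ker(B_n-b)$. Recursively, put $d_j=\|P_jx_j\|$, $q_j=P_jx_j/d_j$ and $P_{j-1}=P_j-q_jq_j^*$. If $d_j=0$, choose for $q_j$ any unit vector in $\operatorname{ran}P_j$, measurably. Thus $P_j$ has rank $j$. It projects onto $\ker W^{(j)}$ provided that $d_l>0$ for all $l>j$.

We call a quantity with index $j$ *predictable* if it depends only on $(x_l)_{l>j}$, and we write $\mathbb E_j$ for expectation given these rows. With the constant $c_1\le1/2$ of Lemma A.1, set
$$w_j=\frac{j}{\max(d_j^2,c_1j)} .$$
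Then $|w_j-1|\le C\min(1,|d_j^2/j-1|)$.

Let $S_j\ge0$ be any predictable matrices of trace one, and put $\zeta_j=w_j\,x_j^*S_jx_j$. Lemma A.1(i), (ii) and Hölder's inequality with exponents $5/4$ and $5$ give
$$|\mathbb E_j\zeta_j-1|\le Cj^{-1/20},\qquad \mathbb E_j\zeta_j^{5/4}\le C.\tag{4.3}$$
Whenever we define $S_j$ by normalizing a matrix that happens to vanish, we take $S_j=I/n$.

**Lemma 4.1.** *For any such sequence, $\sum_{j>M}(\zeta_j/j)^2=o_P(1)$. For each fixed $q>0$, uniformly in $M\le j\le l\le k$,*
$$\prod_{j<i\le l}\Big(1+\frac{q\zeta_i}{i}\Big)=(1+o_P(1))\Big(\frac lj\Big)^q.$$

*Proof.* By (4.3), $\mathbb E\sum_{j>M}(\zeta_j/j)^{5/4}\le CM^{-1/4}$, which gives the first claim. By the von Bahr–Esseen and Doob inequalities, the partial sums of $(\zeta_j-\mathbb E_j\zeta_j)/j$ are uniformly $o_P(1)$. Also $\sum_{j>M}|\mathbb E_j\zeta_j-1|/j\le CM^{-1/20}$. Now take logarithms and use $0\le y-\log(1+y)\le y^{5/4}$. ∎

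**Lemma 4.2.** *There is a constant $C_2$ such that, with $\kappa_j=C_2(j+\sqrt n)/n$, the event*
$$\Omega_n=\{d_j^2\ge c_1j\text{ for }M<j\le k\}\cap\{\max_i(P_j)_{ii}\le\kappa_j\text{ for }M\le j\le k\}$$
*has probability tending to one.*

*Proof.* The first condition follows from Lemma A.1(ii) and a union bound.

For the second, fix $i$, put $\pi_j=(P_j)_{ii}$, and take $S_j=P_je_ie_i^*P_j/\pi_j$. When $d_j>0$, we have $\pi_{j-1}=\pi_j(1-x_j^*S_jx_j/d_j^2)$. In all cases, $\pi_{j-1}\le\pi_je^{-\zeta_j/j}$. The inequality $e^{-y}\le1-y+y^{5/4}$ and (4.3) give
$$\mathbb E\pi_j^q\le\exp\big(-q\log(k/j)+Cq+Cq^{5/4}j^{-1/4}\big),\qquad q>0 .$$
For $q=\log n$ and $j\ge\sqrt n$, the right side is at most $(Cj/k)^q$. Hence $\mathbb P(\pi_j>e^3Cj/k)\le n^{-3}$, and we take a union bound over $i$ and $j$. Smaller $j$ are covered by the monotonicity of $P_j$. ∎

### 4.2 The pseudoinverse when few rows remain

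**Proposition 4.2.** *We have*
$$M\operatorname{tr}R_M=s+o_P(1),\qquad M^2\operatorname{tr}R_M^2=v^2+o_P(1),\qquad M\|R_M\|=o_P(1).\tag{4.4}$$
*Moreover, there is a constant $C_*$, independent of the sequence $(M_n)$, such that with probability tending to one*
$$\max_i\|P_Me_i\|+\max_i\|R_Me_i\|+|R_M|_{\rm d}\le C_*n^{-1/4}.\tag{4.5}$$

*Proof.* Set
$$\tau_j=\bar D+\operatorname{tr}R_j,\qquad z_j=(j+1)\tau_j,\qquad h_j=\operatorname{tr}R_j^2,\qquad g_j=\operatorname{tr}R_j^4,$$
$$\delta_j=x_j^*R_jx_j-\operatorname{tr}R_j,\qquad y_j=w_j(\alpha_j+\tau_j+\delta_j).$$
Conditions C3–C5 give the initial values
$$z_k\to s,\qquad k^2h_k+\sum_j\alpha_j^2\to v^2,\qquad k^4g_k=O(1/n).\tag{4.6}$$
On $\Omega_n$, the new diagonal entry in (2.3) is $y_j/j$. Therefore
$$z_{j-1}-z_j=\alpha_j+(w_j-1)(\alpha_j+\tau_j)+w_j\delta_j,\tag{4.7}$$
$$h_{j-1}=(1+2\zeta_j/j)h_j+y_j^2/j^2,\tag{4.8}$$
where $\zeta_j$ is formed with $S_j=R_j^2/h_j$.

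Let $I_j$ be the indicator of the event that $d_l^2\ge c_1l$ for all $l>j$, and that
$$\max_i(P_l)_{ii}\le\kappa_l,\qquad l^2h_l\le4,\qquad|z_l|\le2\qquad\text{for all }j\le l\le k.$$
This indicator is predictable. Put $\omega_j=1/j+\varepsilon_n$.

*Step 1: one-step bounds when $I_j=1$.* We have $|P_j|_{\rm d}^2\le j\kappa_j$. Let $\eta=d_j^2/j-1$, so that $\mathbb E_j\eta=0$. Lemma A.1(iii) and (4.1) give $\mathbb E_j\min(\eta^2,|\eta|)\le C\omega_j$. Both $(w_j-1)^2$ and $|w_j-1+\eta|$ are at most $C\min(\eta^2,|\eta|)$. Hence
$$|\mathbb E_j(w_j-1)|+\mathbb E_j(w_j-1)^2\le C\omega_j.\tag{4.9}$$

Next, the bordering structure gives $(I-P_l)R_j(I-P_l)=R_l$ for $l\ge j$. Thus
$$R_j-R_l=P_lR_j+(I-P_l)R_jP_l .$$
For every matrix $S$ we have $|(P_lS)_{ii}|\le\sqrt{\kappa_l}\,\|Se_i\|$. It follows that $|R_j-R_l|_{\rm d}\le4\sqrt{\kappa_l}/j$. Apply this to consecutive terms of $j,2j,4j,\dots,k$. Since $\kappa_{2l}\le2\kappa_l$ and $|R_k|_{\rm d}\le2/k$, summing a geometric series gives
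$$|R_j|_{\rm d}\le C\sqrt{\kappa_j}/j.\tag{4.10}$$
By Lemma A.1(iii), $\delta_j=\delta_j'+\delta_j''$, where both terms are conditionally centered and
$$\mathbb E_j\delta_j'^2\le C\omega_j/j,\qquad \mathbb E_j|\delta_j''|\le C\varepsilon_n\big(j^{-1/2}+n^{1/4}j^{-1}\big).\tag{4.11}$$

*Step 2: the accumulated errors.* In this step, all sums run over $M<j\le k$ and every summand is multiplied by $I_j$. Write
$$w_j\delta_j=\delta_j'+(w_j-1)\delta_j'+w_j\delta_j''.$$
The martingale with increments $\delta_j'$ has variance at most $C(M^{-1}+\varepsilon_n\log n)$. By (4.9), (4.11) and Cauchy–Schwarz,
$$\mathbb E\sum\big(|(w_j-1)\delta_j'|+|\delta_j''|\big)\le C\big(M^{-1/2}+\sqrt n\,\varepsilon_n\big)\longrightarrow0 .$$
This bound uses the full strength of (T).

By (4.2) and (4.9), the terms $(w_j-1)\alpha_j$ have total absolute drift at most $Cn^{-1/2}(\log n+n\varepsilon_n)$. Their second moments sum to at most $Cn^{-1}(\log n+n\varepsilon_n)$. Finally,
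$$\mathbb E\sum|(w_j-1)\tau_j|\le C\sum\sqrt{\omega_j}/j\le C\big(M^{-1/2}+\sqrt{\varepsilon_n}\log n\big).$$
All these bounds tend to zero. By Doob's inequality and (4.2), the partial sums of the right side of (4.7) are uniformly $o_P(1)$. The same bounds, together with $\sum\tau_j^2\le4/M$ and $\sum\delta_j''^2\le(\sum|\delta_j''|)^2$, give
$$\sum I_j(y_j-\alpha_j)^2=o_P(1).\tag{4.12}$$

*Step 3: removing the indicators.* Solve (4.8) using Lemma 4.1. On $\Omega_n\cap\{I_{j+1}=1\}$ we obtain $z_j=s+o_P(1)$ and
$$j^2h_j=(1+o_P(1))\Big(k^2h_k+\sum_{l>j}y_l^2\Big)=k^2h_k+\sum_{l>j}\alpha_l^2+o_P(1),$$
with errors that are uniform in $j$. By (4.6), this gives $|z_j|\le1+o_P(1)$ and $j^2h_j\le1+o_P(1)$. Downward induction from $j=k$ shows that $\mathbb P(I_M=1)\to1$. Since $M\bar D\to0$ and $\sum_{l\le M}\alpha_l^2\to0$, the first two claims in (4.4) follow. From now on we work on $\Omega_n\cap\{I_M=1\}$.

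*Step 4: the operator norm.* Bordering a matrix $R$ with a column $\mathbf b$ and a diagonal entry $t$ increases $\operatorname{tr}R^4$ by
$$4\|R\mathbf b\|^2+2\|\mathbf b\|^4+4t\,\mathbf b^*R\mathbf b+4t^2\|\mathbf b\|^2+t^4 .$$
Here $\mathbf b=-R_jx_j/d_j$ and $t=y_j/j$. We have $j^2\|\mathbf b\|^2\le4\zeta_j/j$ and $j\|R_j\|\le2$. With $\zeta_j'$ formed from $S_j=R_j^4/g_j$, this gives
$$g_{j-1}\le(1+4\zeta_j'/j)g_j+Cj^{-4}\big((\zeta_j/j)^2+|y_j|\zeta_j/j+y_j^4\big).$$
By (4.2), (4.6) and (4.12), $\sum y_j^2=O_P(1)$ and $\max|y_j|=o_P(1)$. Lemma 4.1 and Cauchy–Schwarz now give $M^4g_M=o_P(1)$. This completes the proof of (4.4).

*Step 5: delocalization.* Let $N=\lceil\sqrt n\,\rceil$, and put $E_j=R_j(I-P_N)$ for $j\le N$. By (2.3), $E_{j-1}=E_j-q_jx_j^*E_j/d_j$, and $q_j$ is orthogonal to $\operatorname{ran}E_j$. Hence
$$\|E_{j-1}\|_2^2=(1+\zeta_j''/j)\|E_j\|_2^2,$$
where $\zeta_j''$ is formed with $S_j=E_jE_j^*/\|E_j\|_2^2$. Since $E_N=R_N$, Lemma 4.1 gives $\|E_M\|_2^2\le5/(MN)$ with probability tending to one. Then
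$$\|R_Me_i\|\le\|R_M\|\sqrt{\kappa_N}+\|E_M\|_2\le Cn^{-1/4}.$$
The other two terms of (4.5) are bounded by Lemma 4.2 and (4.10). ∎

### 4.3 Proof of Theorem 4.1

Let $X_0$ consist of the remaining $L=M+a$ rows, and let $D$ be the diagonal matrix of the corresponding $D_j$. Then
$$\ell_n(W_n-b)=W^{(M)}+X_0^*D^{-1}X_0,$$
and $X_0$ is independent of $W^{(M)}$. We will apply Lemma 2.2.

*Replacing $X_0$ by a Gaussian matrix.* For the moment, fix $M>|a|$. Consider deterministic pairs $(V,R)$, where $V$ is an $n\times M$ isometry and $R$ is Hermitian. Assume that $RV=0$, $|\operatorname{tr}R|\le1$ and $\|R\|_2\le1$, and that (4.5) holds for $VV^*$ and $R$. We compare
$$(X_0V,\;X_0RX_0^*,\;X_0R^2X_0^*)\tag{4.13}$$
with its Gaussian version by Lindeberg's method, as in Mossel, O'Donnell and Oleszkiewicz (2010).

Let $\mathbf c_i$ be the columns of $X_0$, and let $S\in\{R,R^2\}$. In both cases, $\|Se_i\|\le\|Re_i\|$ and $|S|_{\rm d}\le Cn^{-1/4}$. The matrix $\sum_iS_{ii}(\mathbf c_i\mathbf c_i^*-I)$ tends to zero in probability. Indeed, its off-diagonal entries have variance $|S|_{\rm d}^2$, and its diagonal entries are handled by Lemma A.1(iii) and (4.1). We may therefore replace $X_0SX_0^*$ by
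$$(\operatorname{tr}S)I+\sum_{i\ne l}S_{il}\mathbf c_i\mathbf c_l^*.$$

After this replacement, (4.13) is real-affine in each column. By Rosenthal's inequality, the part involving $\mathbf c_i$ has $5/2$-th moment at most $C_M(\|V^*e_i\|+\|Re_i\|)^{5/2}$. Replace the columns successively by Gaussian ones inside a test function with three bounded derivatives. The Taylor terms of order at most two agree in expectation, and the remainder for an increment $h$ is $O(\|h\|^{5/2})$. The total error is therefore at most
$$C_M\sum_i(\|V^*e_i\|+\|Re_i\|)^{5/2}\le C_M'n^{-1/8}.$$

The Gaussian triples form a tight family, and their first component is a standardized Gaussian $L\times M$ matrix. At this matrix $\Phi$ is almost surely continuous. Also $D\to0$. A subsequence argument now shows, uniformly in $(V,R)$, that $X_0V$ has full rank with probability tending to one, and that the law of
$$\big(\Phi(D+X_0RX_0^*)\Phi^*,\ \|\Phi X_0R\|_2\big)\tag{4.14}$$
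is at Prokhorov distance $o(1)$ from its Gaussian version with $D=0$.

Choose $M_n\to\infty$ slowly enough that these two statements remain true with $M=M_n$. We condition on $W^{(M)}$. By Proposition 4.2, it suffices to find the limit of the Gaussian version of (4.14) along deterministic sequences with
$$L\operatorname{tr}R\to s,\qquad L^2\operatorname{tr}R^2\to v^2,\qquad L\|R\|\to0 .$$

*The Gaussian limit.* For Gaussian $X_0$, the matrices $X_0V$ and $X_0(I-VV^*)$ are independent, and the law of the second is invariant under left rotations. Since $RV=0$,
$$\Phi X_0RX_0^*\Phi^*\overset{d}=\Lambda_L^{1/2}H_L\Lambda_L^{1/2},\qquad H_L=L\sum_i\mu_i\,\mathbf g_i\mathbf g_i^*.$$
Here $\mu_i$ are the eigenvalues of $R$, and the $\mathbf g_i$ are independent standardized Gaussian vectors, independent of $\Lambda_L$.

By the central limit theorem, every fixed corner of $H_L$ converges in law to the corresponding corner of $sI+vG$. The entries of $H_L$ have uniformly bounded second moments. Hence, given $\Lambda_L$, the part of $\Lambda_L^{1/2}H_L\Lambda_L^{1/2}$ outside its leading $q\times q$ corner has expected squared Hilbert–Schmidt norm at most
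$$C\operatorname{tr}\Lambda_L\sum_{j>q}(\Lambda_L)_{jj}.$$
Lemma 2.1 therefore gives convergence in law to $\Lambda^{1/2}H\Lambda^{1/2}$ in Hilbert–Schmidt norm. In addition,
$$\mathbb E\big[\|\Phi X_0R\|_2^2\mid X_0V\big]=L\operatorname{tr}\Lambda_L\cdot\operatorname{tr}R^2=O_P(1/L).$$

We return to the original entries. The upper left block of (2.2) converges in law to $\Lambda^{1/2}H\Lambda^{1/2}$, and the other blocks tend to zero in Hilbert–Schmidt norm. The Schur complement and the inertia of the leading block are continuous wherever that block is invertible, and $H_0$ is almost surely invertible. Lemma 2.2 now gives (i) and the convergence of $\operatorname{sp}$.

For $\varphi\in C_c(\mathbb R)$, the function $t\mapsto\varphi(1/t)$ vanishes near zero. This yields the convergence of the point processes. The statement about the minimum follows from the continuity of the norm, so (ii) holds. Finally, on $\Omega_n$, repeated use of Lemma 2.2 with $L=1$ gives
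$$\operatorname{neg}(W^{(M)})=\operatorname{neg}(B_n-b)+\#\{j>M:u_j<0\},$$
and (iii) follows. ∎

## 5 Necessity of the tail condition

**Theorem 5.1.** *Let $X_{11}$ be standardized, and suppose that (T) fails. Then there are $\gamma\in(0,1/2)$ and deterministic matrices $B_n$, each with two distinct eigenvalues, with the following property. For $A_n=I$, conditions C1–C5 hold with $a=0$ and $\theta_n=0$, but $\ell_n\operatorname{dist}(b,\operatorname{spec}W_n)$ does not converge in law to $1/\|\mathsf K\|$.*

Informally, a proportion of order $n\mathbb P(|X_{11}|>\sqrt n)$ of the rows contains an entry larger than $\sqrt n$. For generic eigenvectors of $B_n$, these rows all push the effective value of $\theta_n$ in one direction, while the transition window has width $n^{-1/2}$. The next lemma isolates this effect.

**Lemma 5.1.** *Let $\gamma>0$ be small enough, and put $r=p=\lfloor\gamma n\rfloor$, $c_n=n/(n-r)$ and $S=X_nX_n^*/n$. There is $c>0$ such that the event $\mathcal G=\{S\ge cI\}$ has probability at least $1-2e^{-cn}$. On $\mathcal G$ define*
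$$s_n=\sqrt n\,\big(r^{-1}\operatorname{tr}S^{-1}-c_n\big).$$
*If the entries are Gaussian, then $s_n\to0$ in probability. If (T) fails, then $s_n$ does not tend to zero in probability.*

*Proof.* The first claim is Lemma A.2. For Gaussian entries, $\operatorname{tr}S^{-1}-rc_n=O_P(1)$ by the central limit theorem for linear spectral statistics (Bai and Silverstein, 2004).

In general, define $\tilde s_n$ as $s_n$, but with $S^{-1}$ replaced by $\phi(S)$, where $\phi(t)=1/\max(t,c)$. Then $\tilde s_n=s_n$ on $\mathcal G$. Changing one row of $X_n$ changes $S$ by a matrix of rank at most two, so it changes $\operatorname{tr}\phi(S)$ by $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}\tilde s_n=O(1)$. Thus, if $s_n\to0$ in probability, then $\mathbb E\tilde s_n\to0$.

Let $x^*$ be the first row, and put $\nu=n-r+1$. Let $P$ be a projection of rank $\nu$ that is determined by the other rows and annihilates them. Put $y=\|Px\|^2/\nu$. Then $\mathbb Ey=1$, and $(S^{-1})_{11}=n/(\nu y)$ on $\mathcal G$. From $1/y\ge2-y+\frac12\mathbf 1\{y\ge2\}$, we get
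$$\mathbb E[1/y;\mathcal G]\ge1+\tfrac12\mathbb P(y\ge2)-3\mathbb P(\mathcal G^c).$$

Since $\nu\ge n/2$, at least $n/3$ indices $i$ satisfy $P_{ii}\ge1/4$. For these indices, the events
$$\Big\{|x(i)|\ge8\sqrt n,\ \ \sum_{l\ne i}|x(l)|^2\le4n\Big\}$$
are disjoint, and each implies $y\ge2$. By Markov's inequality, each has probability at least $\frac34\mathbb P(|X_{11}|\ge8\sqrt n)$. Using the exchangeability of the rows, we conclude that
$$\mathbb E\tilde s_n\ge\tfrac18n^{3/2}\,\mathbb P(|X_{11}|\ge8\sqrt n)-o(1).$$
If (T) fails, the right side has a positive upper limit. ∎

*Proof of Theorem 5.1.* Take $\gamma$ small enough that Lemma 5.1 applies both to the given entries and to Gaussian ones. Let $b=0$ and
$$B_n=-c_n^{-1}(I-VV^*),$$
where $V$ is an $n\times r$ isometry. Then C1–C5 hold with $a=0$ and $\theta_n=0$, and $\ell_n/n^{3/2}$ has a positive finite limit. If the asserted convergence held for every deterministic sequence $V$, it would hold for Haar-distributed $V$ independent of $X_n$, by dominated convergence. We show that it does not.

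On $\mathcal G$, write $X_n=\sqrt n\,S^{1/2}Q^*$, where $Q$ is an isometry, and put $J=Q^*V$. Given $X_n$, the matrix $J$ is distributed as an $r\times r$ corner of a Haar matrix. Apply (2.2) with $W_0=B_n$ and $D=nI$. Since $a=0$, we may replace $\Phi$ by $(X_nV)^{-1}$. The upper left block becomes
$$J^{-1}(S^{-1}-c_nI)(J^{-1})^*+c_nI,$$
and the other blocks have norm $O(\|J^{-1}\|)$.

Let $\Lambda_n'$ be the diagonal matrix of the eigenvalues of $n^{-2}(JJ^*)^{-1}$, in decreasing order. For Gaussian entries, $J=(nS)^{-1/2}X_nV$, where $X_nV$ is a square Gaussian matrix and $\|S\|$, $\|S^{-1}\|$ are bounded with probability tending to one. By Lemma 2.1, $\Lambda_n'$ is therefore tight in trace norm, and its limit points are almost surely nonzero. The law of $J$ does not depend on the entry law and is invariant under left rotations. Hence, up to an error $o_P(1)$, the variable $n^{-3/2}\|W_n^{-1}\|$ has the law of
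$$\big\|\Lambda_n'^{1/2}\,\sqrt n\,U^*(S^{-1}-c_nI)U\,\Lambda_n'^{1/2}\big\|,$$
where $U$ is Haar distributed and $U,\Lambda_n',S$ are independent.

Write $\sqrt n\,U^*(S^{-1}-c_nI)U=s_nI+G_n$. On $\mathcal G$, the matrix $S^{-1}$ is bounded. By the Marčenko–Pastur theorem, the variance of its spectral measure converges to a positive constant depending only on $\gamma$. Represent the first $q$ columns of $U$ as $\Gamma(\Gamma^*\Gamma)^{-1/2}$, with $\Gamma$ Gaussian. The central limit theorem then shows that, conditionally on $S$, the corners of $G_n$ converge in law to those of $v_0G$, where $v_0>0$ depends only on $\gamma$. The entries of $G_n$ have bounded conditional second moments.

Choose a subsequence along which $\Lambda_n'\to\Lambda'$ and $s_n\to s_\infty\in[-\infty,\infty]$ in law, with $\mathbb P(s_\infty\ne0)>0$. This is possible by Lemma 5.1. The truncation argument of Section 4.3 gives
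$$n^{-3/2}\|W_n^{-1}\|\longrightarrow\|\mathsf G+s_\infty\Lambda'\|\quad\text{in law},\qquad \mathsf G=v_0\Lambda'^{1/2}G\Lambda'^{1/2}.$$
Here $G,\Lambda',s_\infty$ are independent, and the norm is infinite if $s_\infty$ is. For Gaussian entries, the limit along the same subsequence is $\|\mathsf G\|$. Theorem 4.1 applies to Gaussian entries, so it remains to show that these two limits differ.

Condition on $\Lambda'$, and fix a real $t\neq0$. By Anderson's inequality (Anderson, 1955), a centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates. Thus $\|\mathsf G+t\Lambda'\|$ stochastically dominates $\|\mathsf G\|$. By symmetry and the triangle inequality,
$$\mathbb E\|\mathsf G+t\Lambda'\|\ge\mathbb E\max\big(\|\mathsf G\|,|t|\,\|\Lambda'\|\big)>\mathbb E\|\mathsf G\|,$$
because $\mathsf G$ charges every ball about zero. The domination is therefore strict. Integrating over $\Lambda'$ and $s_\infty$ gives $\mathbb Ee^{-\|\mathsf G+s_\infty\Lambda'\|}<\mathbb Ee^{-\|\mathsf G\|}$. ∎

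## Appendix A Technical lemmas

We use the inequality of von Bahr and Esseen (1965) in the form $\mathbb E|\sum\Delta_j|^{5/4}\le C\sum\mathbb E|\Delta_j|^{5/4}$ for martingale differences $\Delta_j$.

**Lemma A.1.** *Assume (T), and let $x\in\mathbb F^n$ have independent entries distributed as $X_{11}$. There are constants $C$ and $c_1\in(0,1/2]$ such that the following hold for deterministic matrices.*

*(i) If $S\ge0$ and $\operatorname{tr}S=1$, then $\mathbb E(x^*Sx)^{5/4}\le C$.*

*(ii) If $P$ is an orthogonal projection of rank $j\geq1$, then*
$$\mathbb E|x^*Px/j-1|^{5/4}\le Cj^{-1/4},\qquad\mathbb P(x^*Px<c_1j)\le Ce^{-c_1j}.$$

*(iii) If $S$ is Hermitian, then $x^*Sx-\operatorname{tr}S=\delta'+\delta''$, where both terms are centered and*
$$\mathbb E\delta'^2\le C\big(\|S\|_2^2+n\varepsilon_n|S|_{\rm d}^2\big),\qquad\mathbb E|\delta''|\le2\varepsilon_n\sum_i|S_{ii}|\le2\varepsilon_n\sqrt n\,|S|_{\rm d}.$$

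*Proof.* For $S$ of rank one, (i) is Rosenthal's inequality. The general case follows by convexity.

The off-diagonal part of $x^*Sx$ has variance at most $2\|S\|_2^2$. To obtain (iii), let $\delta''$ be the centered version of $\sum_iS_{ii}|x(i)|^2\mathbf 1\{|x(i)|^2>n\}$, and use the definition of $\varepsilon_n$. For the first claim in (ii), the centered diagonal part has $5/4$-th moment at most $C\sum_iP_{ii}^{5/4}\le Cj$, and the off-diagonal part contributes at most $Cj^{5/8}$.

For the second claim in (ii), let $\varphi(t)=\mathbb Ee^{i\Re(\bar tX_{11})}$ for $t\in\mathbb F$. There is $t_0>0$ such that $|\varphi(t)|\le e^{-c\psi(t)^2}$, where $\psi(t)=\min(|t|,(t_0-|t|)_+)$. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb F^n\cong\mathbb R^{\beta n}$, and put $\Psi=(\sum_i\psi((P\mathbf g)_i)^2)^{1/2}$. Then
$$\mathbb Ee^{-\|Px\|^2/2}=\mathbb Ee^{i\Re\langle P\mathbf g,x\rangle}\le\mathbb Ee^{-c\Psi^2}.$$
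The variable $(P\mathbf g)_i$ has the law of $\sqrt{P_{ii}}\,\mathbf g_1$. Hence $\mathbb E\Psi^2\ge j\,\mathbb E[|\mathbf g_1|^2;|\mathbf g_1|\le t_0/2]$. Since $\Psi$ is a 1-Lipschitz function of $\mathbf g$, Gaussian concentration gives $\mathbb Ee^{-c\Psi^2}\le Ce^{-c'j}$. Markov's inequality completes the proof. ∎

**Lemma A.2.** *For any standardized $X_{11}$, there is $c>0$ such that $\mathbb P(X_nX_n^*/n\ge cI)\ge1-2e^{-cn}$ whenever $p\le cn$.*

*Proof.* Koltchinskii and Mendelson (2015) prove this bound for the sample covariance matrix of $n$ independent copies of an isotropic real vector $\mathbf c$, of dimension at most $cn$, provided that $\inf_{\|t\|=1}\mathbb E|\langle\mathbf c,t\rangle|\ge\kappa>0$. The constant depends only on $\kappa$. Apply it to the columns of $\sqrt\beta X_n$, viewed in $\mathbb R^{\beta p}$. The hypothesis follows from the Marcinkiewicz–Zygmund inequality. ∎

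## Appendix B Proof of Proposition 4.1

By Theorem 4.1, it suffices to treat one model for each $(a,s,v)$. Take $B_n=0$, $b=0$, Gaussian entries, and $p=r=n+a$ even. Let $A_n=\operatorname{diag}(1/(\sqrt r\,t_l))$, where half of the $t_l$ equal $s/r+v/\sqrt r$ and the others equal $s/r-v/\sqrt r$. Then $\ell_nW_n=X_n^*\operatorname{diag}(1/t_l)X_n$. Put $\mathsf p(z)=\prod_l(1-z/t_l)$. The computation below is the usual one for ensembles of derivative type; compare Claeys and Zhang (2026).

Suppose first that $a\ge0$. The matrix is unitarily invariant. Its diagonal entries are independent, with a density $f_0$ satisfying $\int e^{zx}f_0(x)\,dx=1/\mathsf p(z)$ near $z=0$. We use the derivative principle (Christandl et al., 2014): the eigenvalue density of a unitarily invariant ensemble is proportional to $\Delta(x)\Delta(-\partial)$ applied to the density of its diagonal, where $\Delta$ is the Vandermonde determinant. Here this gives $\Delta(x)\det[f_0^{(j-1)}(x_i)]$. The functions
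$$\psi_j(x)=(-1)^jf_0^{(j)}(x)=\frac1{2\pi i}\int_{\Gamma_x}\frac{z^je^{-xz}}{\mathsf p(z)}\,dz,\qquad\phi_j(y)=\frac1{2\pi i}\oint_{|w|=2}\frac{e^{yw}\mathsf p(w)}{w^{j+1}}\,dw,\qquad 0\le j<n,$$
are biorthogonal, because $\int e^{wx}\psi_j(x)\,dx=w^j/\mathsf p(w)$. The correlation kernel is therefore $\sum_{j<n}\psi_j(x)\phi_j(y)$.

For $a<0$, add $|a|$ rows with parameter $t_*$, and let $t_*\to+\infty$. The extra residues vanish exponentially fast, locally uniformly in $x\neq0$. So the same contour formulas give the kernel of the nonzero eigenvalues.

Now use $\sum_{j<n}z^jw^{-j-1}=(1-(z/w)^n)/(w-z)$. The term $1/(w-z)$ contributes a multiple of $\int_{\Gamma_x}e^{(y-x)z}dz=0$. The kernel thus equals
$$\frac1{(2\pi i)^2}\int_{\Gamma_x}dz\oint_{|w|=2}dw\;\frac{e^{yw-xz}}{z-w}\Big(\frac wz\Big)^a\prod_l\frac{1-t_l/w}{1-t_l/z}.$$
We have $\prod_l(1-t_l/z)\to\exp(-s/z-v^2/(2z^2))$, locally uniformly in $z\ne0$. On the segment $[-i,i]$, for large $r$,
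$$\prod_l|1-t_l/z|^2\ge\Big(1+\frac{v^2}{2r|z|^2}\Big)^r\ge c_{a,v}|z|^{-2a_+}.$$
The integrands are therefore uniformly bounded for bounded $x$ and $y$. Hence the kernels converge boundedly to the stated kernel, and the point processes converge to the corresponding determinantal process. ∎
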